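# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR STRING-AVERAGED SCHEMES FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Buong and Nguyen proved strong convergence of a self-adaptive string-averaged scheme for the consistent multiple-sets split feasibility problem in real Hilbert spaces. We give a short, self-contained proof under their assumptions. Each iteration either shrinks the distance to a distinguished solution by a prescribed factor, or lands in a fixed ball that meets the solution set only at that solution. This alternative yields both boundedness and convergence, without the usual auxiliary lemmas on real sequences, the demiclosedness principle or the theory of averaged mappings. Their weak convergence theorem and their Halpern-type theorem follow in a few lines.

**KEYWORDS:** Metric projection; Multiple-sets split feasibility problem; String averaging; Self-adaptive step-size; Strong convergence

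## 1. Introduction and preliminaries

Consider real Hilbert spaces $H_1,H_2$, a nonzero bounded linear mapping $A:H_1\to H_2$ with adjoint $A^*$, and finite families of closed convex sets $C_i\subset H_1$ $(i\in I)$ and $Q_j\subset H_2$ $(j\in J)$. We write $E$ for the identity and $P_D$ for the metric projection onto $D$. The multiple-sets split feasibility problem (MSSFP) [1], [2] asks for a point of

$$\Gamma:=\{x\in H_1:\ x\in C_i \text{ for all } i\in I,\ \ Ax\in Q_j\text{ for all } j\in J\}. \tag{1.1}$$

This closed convex set is always assumed to be nonempty.

For one set in each space, the basic method is Byrne's CQ algorithm [3]. Xu [4] studied cyclic and simultaneous versions for several sets, and López et al. [5] gave a step-size that does not involve $\|A\|$. Buong and Nguyen [6] replaced the projections by the string averages of Censor, Elfving and Herman [7]. Their main result [6, Theorem 2.2] gives strong convergence when this step, with a self-adaptive step-size, is inserted into the iteration of Marino and Xu [8].

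The proof in [6] first bounds the iterates by induction. It then distinguishes whether or not the distance to a solution is eventually monotone, and establishes asymptotic feasibility in each case. One case ends with Xu's recursion lemma [9] and the other uses Maingé's subsequence lemma [10]. The proof also calls on the demiclosedness principle and a contraction lemma from [11].

General theorems for related iterations are given in [12] and [13]. The proof in [13] again uses both sequence lemmas and runs the feasibility argument twice. A lemma of Saejung and Yotkaew [14] lets one run it once, by moving the two cases into the proof of that lemma. For Halpern's iteration in $\mathbb R^n$, Barros et al. [15] use a different scalar lemma together with norm compactness.

In Section 2 we reprove the three theorems of [6], keeping their numbers. Let $a_k$ be the squared distance from the $k$th iterate to the expected limit. Maingé's method singles out the indices with $a_{k+1}>a_k$. We use instead those with

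$$a_{k+1}>(1-\kappa t_k)a_k,$$

where $t_k$ is the vanishing parameter of the scheme and $\kappa>0$ is a constant. At these indices the new iterate lies in a fixed ball touching $\Gamma$ only at the limit. At all other indices $a_k$ already decreases fast enough. Thus boundedness comes for free, feasibility is examined once, and no perturbed recursion has to be solved.

**Definition 1.1** Let $\eta,\gamma>0$. A mapping $F:H_1\to H_1$ is *$\eta$-strongly monotone and $\gamma$-strictly pseudocontractive* if, for all $x,y\in H_1$,

$$\eta\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\|x-y\|^2-\gamma\|(E-F)x-(E-F)y\|^2. \tag{1.2}$$

We use only Banach's contraction principle and the following textbook facts about Hilbert spaces [16]. Bounded sequences have weakly convergent subsequences, bounded linear mappings are weakly continuous, and closed convex sets are weakly closed. For a nonempty closed convex set $D$, the mapping $P_D$ is nonexpansive, and $P_Dy$ is the unique point of $D$ with $\langle y-P_Dy,c-P_Dy\rangle\le0$ for all $c\in D$. Equivalently,

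$$\|y-P_Dy\|^2\le\|y-c\|^2-\|P_Dy-c\|^2\qquad(c\in D). \tag{1.3}$$

The following telescoping argument is standard and also appears in [6].

**Lemma 1.1** *Let $D_1,\dots,D_m$ be closed convex subsets of a Hilbert space with a common point $c$, and let $T=P_{D_m}\cdots P_{D_1}$. Then $\|Ty-c\|\le\|y-c\|$ for all $y$. If $\|y^k-c\|^2-\|Ty^k-c\|^2\to0$, then $Ty^k-y^k\to0$ and every weak cluster point of $\{y^k\}$ lies in all the sets $D_l$.*

*Proof.* Put $y_0=y$ and $y_l=P_{D_l}y_{l-1}$. Summing (1.3) gives

$$\sum_{l=1}^m\|y_l-y_{l-1}\|^2\le\|y-c\|^2-\|Ty-c\|^2 .$$

This proves the first claim. With $y=y^k$, it shows that $y^k_l-y^k\to0$ for each $l$. It remains to note that $y^k_m=Ty^k$ and that $y^k_l$ lies in the weakly closed set $D_l$. $\square$

## 2. Main results

### 2.1. The string-averaged scheme with a fixed step-size

Let $T^1_1,\dots,T^1_{S_1}$ be finite products of projections $P_{C_i}$, with each $i\in I$ occurring in some product. Let $T^2_1,\dots,T^2_{S_2}$ be formed in the same way from the $P_{Q_j}$. For positive weights with $\sum_s\beta_s=\sum_s\omega_s=1$, set

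$$\mathcal P_1=\sum_{s=1}^{S_1}\beta_sT^1_s,\qquad \mathcal P_2=\sum_{s=1}^{S_2}\omega_sT^2_s,$$

$$g(x)=A^*(E-\mathcal P_2)Ax,\qquad q(x)=\frac12\sum_{s=1}^{S_2}\omega_s\|(E-T^2_s)Ax\|^2 .$$

Both $g$ and $q$ are bounded on bounded sets, since projections are nonexpansive. Moreover,

$$\langle g(x),x-p\rangle\ge q(x)\qquad(x\in H_1,\ p\in\Gamma). \tag{2.1}$$

Indeed, for $r_s=(E-T^2_s)Ax$, Lemma 1.1 gives $\|A(x-p)-r_s\|^2\le\|A(x-p)\|^2$. This says that $\langle A^*r_s,x-p\rangle\ge\frac12\|r_s\|^2$, and averaging over $s$ gives (2.1).

The next lemma says that a step making almost no progress ends at an almost feasible point. It is a property of the strongly nonexpansive type introduced in [17].

**Lemma 2.1** *Let $p\in\Gamma$ and $0<\bar\rho<2$. Let $x^k\in H_1$ and $\gamma_k\ge0$ satisfy $\gamma_k\|g(x^k)\|^2\le\bar\rho\,q(x^k)$, and put*

$$u^k=\mathcal P_1\big(x^k-\gamma_kg(x^k)\big),\qquad \delta_k=\|x^k-p\|^2-\|u^k-p\|^2 .$$

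*(i) We have $\delta_k\ge0$.*

*(ii) If $\{x^k\}$ is bounded, $\gamma_k\ge \mu\,q(x^k)$ for a constant $\mu>0$, and $\delta_k\to0$, then every weak cluster point of $\{u^k\}$ lies in $\Gamma$.*

*Proof.* Write $q_k=q(x^k)$ and $z^k=x^k-\gamma_kg(x^k)$. By assumption $\|z^k-x^k\|^2\le\bar\rho\gamma_kq_k$, so (2.1) gives

$$\|z^k-p\|^2\le\|x^k-p\|^2-(2-\bar\rho)\gamma_kq_k.$$

By convexity of $\|\cdot\|^2$,

$$\delta_k\ge(2-\bar\rho)\gamma_kq_k+\sum_{s}\beta_s\big(\|z^k-p\|^2-\|T^1_sz^k-p\|^2\big). \tag{2.2}$$

All terms on the right are nonnegative by Lemma 1.1, which proves (i).

In (ii), all these terms tend to zero. The first gives $z^k-x^k\to0$ and, since $\mu q_k^2\le\gamma_kq_k$, also $q_k\to0$. By Lemma 1.1, the others give $u^k-z^k\to0$ and put the weak cluster points of $\{z^k\}$ in every $C_i$. Hence a weak cluster point $z$ of $\{u^k\}$ lies in every $C_i$ and is also a weak cluster point of $\{x^k\}$.

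Finally, $q_k\to0$ means that $T^2_sAx^k-Ax^k\to0$ for each $s$. As $\{Ax^k\}$ is bounded, Lemma 1.1 applies with $T=T^2_s$, $y^k=Ax^k$ and $c=Ap$. So $Az$ lies in every $Q_j$. $\square$

**Theorem 2.1** *Assume that $\Gamma\neq\emptyset$ and $0<\gamma_0<1/\|A\|^2$. For every $x^1\in H_1$, the sequence generated by* **Algorithmic scheme 1**,

$$x^{k+1}=\mathcal P_1\big(x^k-\gamma_0\,g(x^k)\big),$$

*converges weakly to a point of $\Gamma$.*

*Proof.* By convexity, $\|g(x)\|^2\le2\|A\|^2q(x)$. So Lemma 2.1 applies with $\gamma_k=\gamma_0$, $\bar\rho=2\gamma_0\|A\|^2$ and $u^k=x^{k+1}$. By (i), $\|x^k-p\|$ is nonincreasing for each $p\in\Gamma$. Hence $\delta_k\to0$, and $\{x^k\}$ and $\{q(x^k)\}$ are bounded. By (ii), all weak cluster points lie in $\Gamma$.

We finish with Opial's argument [18]. If $p,p'$ are weak cluster points, then $\|x^k-p\|^2-\|x^k-p'\|^2$ converges, and hence so does $\langle x^k,p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. $\square$

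### 2.2. The general string-averaged scheme with a self-adaptive step-size

The second scheme of [6] involves mappings $f,F:H_1\to H_1$, a number $\bar\gamma\geq 0$, and parameters satisfying:

- $(t)$: $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$;
- $(\rho)$: $0<\underline\rho\le\rho_k\le\bar\rho<2$;
- $(\varepsilon)$: $\varepsilon_k>0$ and $\sup_k\varepsilon_k<\infty$.

**Algorithmic scheme 2:** Start from any $x^1\in H_1$. Given $x^k$, stop if $\mathcal P_1x^k=x^k$ and $\mathcal P_2Ax^k=Ax^k$. Otherwise put

$$\gamma_k=\frac{\rho_k\,q(x^k)}{d_k^2},\qquad u^k=\mathcal P_1\big(x^k-\gamma_kg(x^k)\big),\qquad x^{k+1}=t_k\bar\gamma fx^k+(E-t_kF)u^k. \tag{2.3}$$

Here $d_k=\|g(x^k)\|+\varepsilon_k$, except that whenever $\mathcal P_2Ax^k\ne Ax^k$ one may take $d_k=\|g(x^k)\|$ instead.

This covers both step-size rules in [6]. The denominator never vanishes: if $\mathcal P_2Ax^k\ne Ax^k$, then $q(x^k)>0$, and so $g(x^k)\ne0$ by (2.1). If the scheme stops at $x^k$, then $g(x^k)=0$ and hence $q(x^k)=0$. Lemma 2.1(ii), applied to the constant sequence with zero step-sizes, then shows that $x^k\in\Gamma$.

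**Theorem 2.2** *Assume that $\Gamma\ne\emptyset$ and that $(t)$, $(\rho)$ and $(\varepsilon)$ hold. Let $f$ be $\theta$-Lipschitz continuous with $\theta\ge0$, and let $F$ satisfy (1.2) with $\eta+\gamma>1$. Put $\tau=1-\sqrt{(1-\eta)/\gamma}$, and let $\bar\gamma\ge0$ satisfy $\bar\gamma\theta<\tau$. Then Algorithmic scheme 2 either stops at a point of $\Gamma$, or converges strongly to the unique $p\in\Gamma$ such that*

$$\langle\bar\gamma fp-Fp,\ z-p\rangle\le0\qquad\text{for all }z\in\Gamma. \tag{2.4}$$

*Proof.* Suppose that the scheme does not stop. By (1.2), $R:=E-F$ is $(1-\tau)$-Lipschitz. Put $\kappa=\tau-\bar\gamma\theta\in(0,1]$. Then $P_\Gamma(R+\bar\gamma f)$ is a contraction with constant $1-\kappa$, and its fixed point $p$ is the unique solution of (2.4). Write $w=\bar\gamma fp-Fp$ and $a_k=\|x^k-p\|^2$. By (2.3),

$$x^{k+1}-p-t_kw=(1-t_k)(u^k-p)+t_k(Ru^k-Rp)+t_k\bar\gamma(fx^k-fp).$$

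Since $d_k\ge\|g(x^k)\|$, Lemma 2.1(i) gives $\|u^k-p\|\le\|x^k-p\|$. So the right side has norm at most $(1-\kappa t_k)\|x^k-p\|$. Squaring and dropping $t_k^2\|w\|^2$, we obtain

$$a_{k+1}\le(1-\kappa t_k)^2a_k+2t_k\langle w,x^{k+1}-p\rangle. \tag{2.5}$$

Let

$$K=\{k:\ a_{k+1}>(1-\kappa t_k)a_k\}.$$

For $k\in K$, the first term on the right of (2.5) is at most $(1-\kappa t_k)a_{k+1}$. Therefore

$$\kappa\,a_{k+1}\le2\langle w,x^{k+1}-p\rangle\qquad(k\in K). \tag{2.6}$$

Thus $\|x^{k+1}-p\|\le2\|w\|/\kappa$ for $k\in K$, while $a_{k+1}\le a_k$ for $k\notin K$. So $\{x^k\}$ is bounded, and with it $\{u^k\}$ and $\{d_k\}$. It follows that $\gamma_k\ge \mu\,q(x^k)$ with $\mu=\underline\rho/\sup_k d_k^2>0$, and that

$$x^{k+1}-u^k=t_k(\bar\gamma fx^k-Fu^k)\to0. \tag{2.7}$$

If $K$ is finite, then $a_{k+1}\le e^{-\kappa t_k}a_k$ for all large $k$, and $a_k\to0$ by $(t)$.

Otherwise let $k\to\infty$ within $K$. By the definition of $K$ and (2.7),

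$$0\le a_k-\|u^k-p\|^2\le\kappa t_ka_k+\|x^{k+1}-p\|^2-\|u^k-p\|^2\to0 .$$

By Lemma 2.1(ii) and (2.7), all weak cluster points of the bounded sequence $\{x^{k+1}\}_{k\in K}$ lie in $\Gamma$. So (2.4) gives $\limsup_{k\in K}\langle w,x^{k+1}-p\rangle\le0$, and (2.6) gives $a_{k+1}\to0$ along $K$.

For $n>\min K$, let $k(n)$ be the largest element of $K$ smaller than $n$. Then $k(n)\to\infty$. Since steps outside $K$ do not increase the distance to $p$, we have $a_n\le a_{k(n)+1}\to0$. $\square$

**Remark 2.1** Theorem 2.2 contains [6, Theorem 2.2]. The condition $\bar\gamma\theta<\tau$ covers the two cases $\theta>0$ and $\theta=0$ treated there. The further assumption $\liminf_k\varepsilon_k>0$ made there is not needed.

**Remark 2.2** The comparison with the last exceptional index $k(n)$ is Maingé's idea [10]. Estimates like (2.6) are also familiar at indices with $a_{k+1}\ge a_k$; see [6, (2.10)] and [13, Lemma 2.10]. The simplification here comes from keeping the square in (2.5). One factor $1-\kappa t_k$ defines $K$ and forces decay outside $K$, and the other yields (2.6).

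Geometrically, (2.6) says that $x^{k+1}$ lies in the closed ball with centre $p+w/\kappa$ and radius $\|w\|/\kappa$. By (2.4), this ball meets $\Gamma$ only at $p$. Passing from weak to strong convergence inside such a ball is the mechanism of Haugazeau-type methods [19], where additional projections keep every iterate in the ball.

The Halpern-type theorem of [6] is a particular case.

**Theorem 2.3** *Assume that $\Gamma\ne\emptyset$ and that $(t)$, $(\rho)$ and $(\varepsilon)$ hold. For any $u,x^1\in H_1$, the sequence*

$$x^{k+1}=t_ku+(1-t_k)\mathcal P_1\big(x^k-\gamma_kg(x^k)\big),$$

*with $\gamma_k$ as in (2.3), converges strongly to $P_\Gamma u$.*

*Proof.* Take $Fx=x-u$, $\eta=\gamma=1$, $f=0$ and $\bar\gamma=0$. The proof of Theorem 2.2 applies to every infinite sequence satisfying (2.3), and (2.4) now says that $p=P_\Gamma u$. $\square$

## 3. Conclusion

We have derived the convergence theorems of Buong and Nguyen for the consistent MSSFP from textbook facts about Hilbert spaces. The strings and the step-size enter only through Lemma 2.1. Strong convergence then follows because every iteration either multiplies the squared distance to the limit by at most $1-\kappa t_k$ or satisfies (2.6).

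## REFERENCES

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numer. Algorithms*, vol. 8, pp. 221-239, 1994.

[2] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, "The multiple-sets split feasibility problem and its applications for inverse problems," *Inverse Problems*, vol. 21, pp. 2071-2084, 2005.

[3] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441-453, 2002.

[4] H. K. Xu, "A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem," *Inverse Problems*, vol. 22, pp. 2021-2034, 2006.

[5] G. López, V. Martín-Márquez, F. Wang, and H. K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, 085004, 2012.

[6] Nguyen Buong and Nguyen Duong Nguyen, "Weak and strong convergence theorems of algorithmic schemes for the multiple-sets split feasibility problem," *TNU Journal of Science and Technology*, 2021, doi: 10.34238/tnu-jst.5084.

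[7] Y. Censor, T. Elfving, and G. T. Herman, "Averaging strings of sequential iterations for convex feasibility problems," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 101-113.

[8] G. Marino and H. K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 318, pp. 43-52, 2006.

[9] H. K. Xu, "An iterative approach to quadratic optimization," *J. Optim. Theory Appl.*, vol. 116, pp. 659-678, 2003.

[10] P. E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Anal.*, vol. 16, pp. 899-912, 2008.

[11] L. C. Ceng, Q. H. Ansari, and J. C. Yao, "Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces," *Numer. Funct. Anal. Optim.*, vol. 29, pp. 987-1033, 2008.

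[12] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory Appl.*, vol. 2014, article 17, 2014.

[13] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

[14] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Anal.*, vol. 75, pp. 742-750, 2012.

[15] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[17] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston J. Math.*, vol. 3, pp. 459-470, 1977.

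[18] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591-597, 1967.

[19] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Math. Oper. Res.*, vol. 26, pp. 248-264, 2001.
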